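# AN IMPLICIT FUNCTION THEOREM FOR TWO-WAY SYNTACTIC TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a map from sentences to tuples in a nonabelian free group, computed by deterministic two-way finite transducers. It is shown that if a finite system of equations $S(f(w),y)$ is solvable in the free group at every sentence $w$, then a solution is computed by such transducers. It is also shown that a two-way transducer whose outputs all reduce to positive words can be replaced by one that never prints an inverse letter. Both hypotheses are decidable, and the new transducers can be constructed.

---

## 1. INTRODUCTION

Let $\Phi$ be a finite alphabet with at least two symbols, and let $F$ be the free group on $\Phi$, so that $\Phi^*\subset F$. The letters of $\Phi^{-1}$ are called *negative*. A *word map* $F^d\to F^e$ is a map whose coordinates are products of the arguments, their inverses, and constants from $F$.

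**Definition.** A *register machine* is a deterministic finite automaton with finitely many registers, which hold words and are initially empty. Each arc replaces every register by a concatenation of registers and output letters, no register being used more than once on that arc. Each final state specifies one such concatenation as the result. The partial functions computed in this way are the *regular functions*.

These are exactly the functions computed by deterministic two-way transducers [2], [6].

**Definition.** A *translation* is a map $f:L\to F^d$, with $L$ a regular language, each coordinate of which is obtained by reading a regular function $L\to(\Phi\cup\Phi^{-1})^*$ in $F$.

The syntactic translations of Thrift [13] use one register, which is only extended on the right. To discover such a translation, Thrift first solves equations for the arc outputs in a free group, and then looks for a solution without inverses. We shall take the same two steps when the unknown is an entire translation.

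For example, let $f(v\#w)=(vw,wv)$. The equation $f_1y=yf_2$ is always solvable, and the translation $y=v$ solves it, although $v$ cannot be recovered from $f_1$ and $f_2$. For an example of the second step, let

$$f(w)=(ab)^{-|w|_p}\,a\,(ba)^{|w|},\qquad w\in\{p,q\}^* .$$

A finite automaton cannot locate the point where the cancellation stops. Nevertheless $f(w)=(ab)^{|w|_q}a$ can be computed without inverses.

Both examples are instances of general facts.

* A finite system $S(f(w),y)$ that is solvable in $F$ for every $w\in L$ is solved by a translation (Theorem 2).
* A translation with all its values in $\Phi^*$ is a regular function into $\Phi^*$ (Theorem 3).

In each case the hypothesis is decidable. The new machine may need more states and registers than the old one. Both results follow from a structure theorem (Theorem 1).

The model for Theorem 2 is Merzlyakov's theorem [9], where the parameters range over all of $F^d$. Kharlampovich and Myasnikov [7] and Sela [11] extended it to parameters ranging over suitable algebraic sets. Lemmas 4 and 5 below are elementary versions of their arguments, and varying the lengths of long periodic factors is an idea from Makanin's work [8].

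For transducers, the closest result I know is that of Aiswarya, Manuel and Sunny [1], who decide solvability of the conjugacy equation along a one-way transducer. Equations without unknowns are decidable even for more general machines [10]. For deterministic one-way machines, inverses are removed by the familiar shifting of outputs along arcs [5], [13]. I know of no earlier form of Theorem 2 for arbitrary systems, even for one-way machines, or of Theorem 3 for two-way machines.

We use the following standard facts [3], [6]. Regular functions include the rational functions. They are closed under composition, concatenation, reversal and definition by regular cases, and they pull regular languages back to regular languages. Hence a word map of translations is a translation. Finally, given $w_1\#\cdots\#w_l$, a two-way machine can apply a regular function to each window of two or three consecutive blocks and concatenate the results.

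## 2. ATOMS

In $F$ roots are unique, and no nontrivial element is conjugate to its inverse. Let $\partial F$ be the set of infinite reduced words, so that $F\cup\partial F$ is compact. A nontrivial element of $F$ fixes exactly two points of $\partial F$. Such points are called *periodic*, and the stabilizer of any point is cyclic. If $g_k^{-1}\to\xi$ and $g_k'\to\xi'$, where $\xi\ne\xi'$ lie in $\partial F$, then the cancellation in $g_kg_k'$ is bounded.

Consider the nontrivial elements that are not proper powers, up to conjugacy and inversion. In each class choose a cyclically reduced representative, in $\Phi^*$ if possible, and call it a *base*.

**Definition.** An *atom* is a nonempty subsemigroup $H$ of a *box* $F^r\times\langle u_1\rangle\times\dots\times\langle u_s\rangle$, where the $u_j$ are bases, satisfying the conditions below. We write its points as $(z_1,\dots,z_r,u_1^{n_1},\dots,u_s^{n_s})$, and speak of *free* and *cyclic* coordinates.

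(a) Each $z_i(H)$ is noncommutative.

(b) If $i\ne j$, there is no $c\in F$ with $z_j=cz_ic^{-1}$ on $H$.

(c) For each base $u$, the functions $n_j$ with $u_j=u$ are linearly independent on $H$.

The *envelope* of $H$ is $F^r\times\Lambda$, where $\Lambda$ is the group generated by the projection of $H$ to the cyclic coordinates. The envelope of a finite product of atoms is the product of their envelopes.

**LEMMA 1:** For each nonempty subsemigroup $H_0\subset F^m$ there are word maps $\varphi,\varphi'$ such that $\varphi$ is a homomorphism on $\langle H_0\rangle$, $\varphi'\varphi$ is the identity there, and $\varphi(H_0)$ is an atom. The free coordinates of $\varphi$ are coordinates of $F^m$. The cyclic ones are products of conjugates of coordinates and their inverses.

*Proof:* Among the noncommutative coordinates, keep one from each class under conjugation by a constant. Discard trivial coordinates, and conjugate each remaining one into some $\langle u\rangle$. For each base $u$, the resulting exponents generate a free abelian group of homomorphisms $\langle H_0\rangle\to\mathbb Z$. Replace them by a basis of this group. ∎

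Given finitely many nontrivial homomorphisms from a semigroup to $F$, some element is nontrivial under all of them. Indeed, if $g$ serves for all but the last and $g'$ serves for the last, then $g^kg'$ serves for all when $k$ is large.

**LEMMA 2:** Let $H$ be an atom and let $\Omega\subset\partial F$ be countable. There is a sequence $h_k\in H$ such that the $2r$ sequences $z_i(h_k)^{\pm1}$ converge to points $\xi_i^\pm\in\partial F$ whose $F$-orbits are distinct and avoid $\Omega$.

*Proof:* Assume $r>0$. The set $X\subset(\partial F)^{2r}$ of all limit tuples is compact. It is nonempty, by taking powers of an element whose free coordinates are all nontrivial.

For $g\in H$, replacing $h_k$ by $gh_k$ multiplies each $\xi_i^+$ by $z_i(g)$ and fixes each $\xi_i^-$. Replacing $h_k$ by $h_kg$ multiplies each $\xi_i^-$ by $z_i(g)^{-1}$ and fixes each $\xi_i^+$. Let $\mathcal S$ be the monoid generated by these maps, and let $Y\subset X$ be a minimal nonempty closed invariant set. By minimality and compactness, every nonempty open subset of $Y$ has finitely many $\mathcal S$-preimages that cover $Y$.

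Each coordinate projection of $Y$ is infinite. Otherwise, for some $i$, suitable powers of all the elements of $z_i(H)$ would fix one point, contrary to (a). Consequently a condition $\xi_a=\omega$, where $a$ is one of the $2r$ indices, defines a subset of $Y$ with empty interior.

Suppose that a condition $\xi_b=c\xi_a$, with $a\ne b$, defines a set with interior. Then finitely many conditions of this form cover $Y$. Let $C$ consist of those $c\in F$ for which $\{\xi_a:\xi\in Y,\ \xi_b=c\xi_a\}$ is infinite. This set is nonempty. It is finite, since distinct elements of $F$ agree on at most two boundary points.

If $s\in\mathcal S$ acts on the two coordinates by $s_a,s_b\in F$, then $c\mapsto s_bcs_a^{-1}$ permutes $C$. Fix $c\in C$ and put $N=|C|!$. Then $s_b^N=cs_a^Nc^{-1}$, and so $s_b=cs_ac^{-1}$ for every $s$. This contradicts (b) if the two indices have the same sign, and (a) if they have opposite signs.

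Baire's theorem now gives a point of $Y$ avoiding all the countably many forbidden conditions. ∎

**Definition.** A function into $F$ is *almost positive* if the number of negative letters in its reduced values is bounded.

Let $H$ be a finite product of atoms. A *free syllable* is a function $z_i^{\pm1}$ belonging to one of the atoms. A *power syllable* with base $u$ is a function $u^{\lambda}$, where $\lambda$ is a nonzero integer linear form in those exponents of a single atom that have base $u$. A syllable is *good* if it is almost positive on its atom.

On the product of the boxes, every word map into $F$ can be written as

$$W=c_0t_1c_1\cdots t_pc_p$$

with syllables $t_j$ and constants $c_j$. A *cluster* is either a single free syllable, or a maximal string of power syllables with one base $u$, separated by constants from $\langle u\rangle$. A *pinch* is either a pair of consecutive syllables $z_i^{\pm1},z_i^{\mp1}$ separated by the constant $1$, or a pair of power syllables of the same atom in one cluster.

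A pinch can be cancelled or merged, which lowers the number of syllables. Thus $W$ can be written without pinches, and it is then called *tight*.

**LEMMA 3:** Let $W$ be tight over a product of atoms $H$.

(i) If $W$ has a syllable, it is not constant on $H$.

(ii) If $W$ is almost positive on $H$, all its syllables are good.

(iii) If $W$ commutes on $H$ with a base $u$, then its syllables are power syllables with base $u$, and its constants lie in $\langle u\rangle$.

*Proof:* We first show that a bad syllable $t$ has a *witness*: an element $x$ of its atom such that the cyclic reduction of $t(x)$ contains a negative letter. For power syllables this is clear.

Let $t$ be a free syllable without a witness. Its values form a noncommutative semigroup. The axes of any two nontrivial values in the Cayley tree must meet. Otherwise the cyclic reduction of their product would contain both the label of the bridge between the axes and its inverse.

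The axes of two noncommuting values meet in a finite segment. By the Helly property of subtrees, some vertex of this segment lies on all the axes. A single conjugation therefore makes all values cyclically reduced, hence positive. So $t$ is good.

Now apply Lemma 2 to the atoms in turn, so that all the limits are nonperiodic and lie in distinct orbits. In each atom choose $g$ on which all the power syllables of that atom occurring in $W$ are nontrivial, and consider

$$h_k\,x^k\,h_k\,g^{m_k}\,h_k .$$

If $W$ has a bad syllable $t$, fix one, and let $x$ be its witness in its atom. Elsewhere $x$ is arbitrary. If $t$ is a power syllable, replace the $g$ of its atom by $x^Ng$ with $N$ large, so that $g$ is also a witness. Let the $m_k$ grow so fast that they dominate the other contributions to the exponents. Give different atoms different orders of growth, with the atom of $t$ the fastest.

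In each free coordinate the cancellation between the five factors is bounded, so the limits $\xi_i^\pm$ are unchanged. The exponent of every power cluster of $W$ tends to $+\infty$ or to $-\infty$. The cluster containing $t$ acquires unboundedly many negative letters.

For consecutive clusters $\sigma,\sigma'$ separated by $c$, we have $\lim\sigma^{-1}\ne c\lim\sigma'$. For two free syllables, equality would give a pinch. For a free and a power cluster, exactly one of the limits is periodic. For two power clusters, equality would force a common base $u$ and $c\in\langle u\rangle$, contrary to maximality. Hence the total cancellation in $W$ is bounded, which proves (i) and (ii).

For (iii), suppose $p>0$. The word $WuW^{-1}$ is constant on $H$, so it has a pinch, which must span the middle constant $c_puc_p^{-1}\ne1$. It follows that $t_p$ has base $u$ and $c_p\in\langle u\rangle$. Delete $t_pc_p$ and repeat. The last remaining constant commutes with $u$. ∎

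We turn to equations. A *system* $S(x,y)$ is a finite set of group equations with constants. The set of $x$ for which it has a solution $y$ in $F$ is called *Diophantine*. Let $\operatorname{cl}X$ be the intersection of the Diophantine sets containing $X$. Word maps $\psi$ pull Diophantine sets back to Diophantine sets, and so

$$\psi(\operatorname{cl}X)\subset\operatorname{cl}\psi(X),\qquad \operatorname{cl}X\times\operatorname{cl}Y\subset\operatorname{cl}(X\times Y).\tag{1}$$

After adding unknowns, we may assume that each equation has the form $y=x_i$, $y=c$, or $yy'y''=1$. In a given solution, an equation of the last kind yields factorizations without cancellation

$$y=pq^{-1},\qquad y'=qr^{-1},\qquad y''=rp^{-1}.$$

We call these the *cuts*. Their number $N$ depends only on $S$. Suppose a map $\Theta$ from reduced words to a group containing the constants fixes those constants, respects inversion, and is multiplicative at the cuts. Then it carries the solution at $x$ to a solution at $\Theta(x)$.

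**LEMMA 4:** Let $S(x_1,\dots,x_s,y)$ be a system over $F$, or over a free group on a larger alphabet, and let $u_1,\dots,u_s$ be bases. There are positive integers $B,Q$ with the following property.

Call $n\in\mathbb Z^s$ *generic* if $|\sum c_jn_j|>B$ for every nonzero integer vector $c$, with all $|c_j|\le B$, that is supported on the indices of one base. If $S$ is solvable at $x_j=u_j^{n_j}$ for a generic $n$, then there is a word map $Y$ such that, for all $k\in\mathbb Z^s$,

$$y=Y(u_1^{k_1},\dots,u_s^{k_s})\quad\text{solves }S\text{ at }x_j=u_j^{n_j+Qk_j}.$$

*Proof:* Put $m=\max|u_j|$, and let $T\ge 8m$ exceed the lengths of the constants. A *run* in a reduced word is a maximal interval, of length at least $T$, that is a factor of a positive or negative power of some $u_j$. By the theorem of Fine and Wilf, distinct runs overlap in fewer than $2m$ letters. Thus at most two runs cross a cut.

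For each base $u$ we seek a function $\delta_u$ from lengths to integer linear forms in $k$, such that:

* $\delta_u(\ell)=0$ if $\ell<T$;
* $\delta_u(\ell_1+\ell_2)=\delta_u(\ell_1)+\delta_u(\ell_2)$ whenever a cut divides a run with base $u$ into lengths $\ell_1,\ell_2$;
* $\delta_u(|n_j||u|)=\operatorname{sgn}(n_j)\,Qk_j$ whenever $u_j=u$.

The last two conditions involve at most $6N+s$ lengths, and we put $\delta_u=0$ on all others. Only finitely many linear systems can therefore arise.

If the values in the third condition can be prescribed freely over $\mathbb Q$, we obtain a solution involving only the $k_j$ with $u_j=u$. A single $Q$ clears the denominators for all these systems.

Otherwise, a nontrivial integer combination of those values is an integer combination of the first two kinds of conditions, with all coefficients bounded. Substituting $\ell$ for $\delta_u(\ell)$ then bounds a nontrivial combination of the $n_j$. This is excluded when $B$ is large.

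Define $\Theta$ as follows. In each run of length $\ell$ with period $u^{\pm1}$, insert $u^{\pm\delta_u(\ell)}$ between two periods, at distance at least $2m$ from both ends. No other insertion falls in that part of the run, so the choice of place does not matter. The three conditions show that $\Theta$ fixes the constants, is multiplicative at the cuts, and sends $u_j^{n_j}$ to $u_j^{n_j+Qk_j}$. It also respects inversion. ∎

**LEMMA 5:** Let $K\subset F^r$ be an atom without cyclic coordinates. If $S(x,y)$ is solvable at every point of $K$, then $S(\zeta,y)$ is solvable in the free group on $\Phi\cup\{\zeta_1,\dots,\zeta_r\}$. In particular, $\operatorname{cl}K=F^r$.

*Proof:* Choose $g\in K$ with all coordinates $g_i$ nontrivial, and take $h_k$ from Lemma 2 with nonperiodic limits. For $h=h_k$, reduce the $2r$ two-sided infinite words

$$\cdots g_i^{\varepsilon}g_i^{\varepsilon}\,h_i^{\varepsilon}\,g_i^{\varepsilon}g_i^{\varepsilon}\cdots,\qquad \varepsilon=\pm1 ,$$

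where $h_i$ now denotes the $i$-th coordinate of $h$. As $k\to\infty$, the part following the maximal periodic left half converges to a point in the orbit of $\xi_i^\varepsilon$. We may therefore fix $h$ so that these $2r$ words are nonperiodic and distinct up to shift. Each consists of two periodic halves and a finite junction.

Put

$$a=g^Mh\,g^{M+1}h\cdots h\,g^{2M}\in K .$$

For large $M$, the reduced word $a_i^\varepsilon$ has length at least $M^2$. It consists of long periodic stretches joined by copies of its junction, and the inner stretches have distinct lengths.

For a suitable constant $C$, every factor of length $\ell=CM$ contains a whole inner stretch, its two junctions, and long parts of both neighboring stretches. The junction determines $i$ and $\varepsilon$, and the length of the stretch determines the position. So each factor of length $\ell$ occurs just once in all the $a_i^{\pm1}$ together.

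Take a solution at $x=a$. At most $N\ell$ factors of length $\ell$ cross its cuts. For large $M$ we can thus choose a factor $m_i$ of $a_i$, of length $\ell$, such that no occurrence of $m_i^{\pm1}$ crosses a cut. We may also assume that $\ell$ exceeds the lengths of the constants.

Let $\Theta$ act letter by letter. It prefixes $\zeta_i$ to the first letter of each occurrence of $m_i$, and appends $\zeta_i^{-1}$ to the last letter of each occurrence of $m_i^{-1}$. This gives a solution at $\Theta(a_i)=p_i\zeta_iq_i$, where $p_i,q_i\in F$. Now apply the automorphism $\zeta_i\mapsto p_i^{-1}\zeta_iq_i^{-1}$. ∎

**LEMMA 6:** The envelope of an atom $H$ is contained in $\operatorname{cl}H$.

*Proof:* By (1), $\operatorname{cl}H$ is a semigroup. For $h\in H$, the power $h^n$ is a word map of elements $u^n$ with distinct bases $u$. Lemma 4, with $n$ large and $n\equiv-1\pmod Q$, shows that every Diophantine set containing $H$ contains $h^{-1}$. Hence $\langle H\rangle\subset\operatorname{cl}H$.

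Let $K$ be the kernel of $\langle H\rangle\to\Lambda$. It contains the commutator subgroup, so it satisfies (a).

Suppose that $z_j=cz_ic^{-1}$ on $K$. Since $K$ is normal, for every $g\in H$ the element $z_i(g)^{-1}c^{-1}z_j(g)c$ centralizes the nonabelian group $z_i(K)$, and is therefore trivial. So $K$ inherits (b) from $H$.

By Lemma 5, $\operatorname{cl}H$ contains $F^r\times\{1\}$. Together with $\langle H\rangle$ this generates the envelope. ∎

## 3. TREE FACTORIZATIONS

Call a translation into $F$ *tame* if it is almost positive and its reduced word is a regular function.

**LEMMA 7:** Let $Z$ be a regular function such that every factor of every $Z(w)$ reduces to a word with at most $K$ negative letters. Then $Z$ defines a tame translation.

*Proof:* Reduce $Z(w)$ from left to right with a stack. Suppose a word $s$ on top of the stack is later removed entirely. Then $s$ and $s^{-1}$ are both reductions of factors, so $|s|\le2K$. A finite transducer can therefore keep at most $2K$ top letters and print those that sink below them. ∎

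In particular, a product of tame translations and constants is tame.

**LEMMA 8:** Let $u$ be a base and let $w\mapsto u^{n(w)}$ be a translation.

(i) Each condition $n(w)\equiv n_0\pmod Q$ defines a regular language, on which $u^{(n(w)-n_0)/Q}$ is a translation.

(ii) If $u\in\Phi^*$ and $n$ is bounded below, the translation is tame.

*Proof:* Write $u$ around a cycle, and add edges so that every letter acts as a permutation of the vertices. Read the unreduced output in this graph, recording the signed passages through the first edge of the cycle. Their sum is unaffected by cancellation, so it equals $n(w)$. This gives a regular function into $\{+1,-1\}^*$ with sum $n(w)$. Counting modulo $Q$, and printing $u^{\pm1}$ at each carry, proves (i).

For (ii), take a register machine for this function, and annotate each state with the set of registers whose contents will reach the result. We obtain an unambiguous automaton with integer weights whose accepting path has weight $n(w)$. After trimming it has no negative cycle, so the weights of all its paths are bounded below. Print $u^k$ for each weight $k$, and apply Lemma 7. ∎

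**Definition.** Let $H$ and $H'$ be products of atoms. A word map $\psi$ is *faithful from $H'$ to $H$* if the following holds for every product of atoms $H''$ and every word map $W$ into $F$: whenever $W\circ(\psi\times\mathrm{id})$ is almost positive on $H'\times H''$, the map $W$ is almost positive on $H\times H''$.

Compositions of faithful maps are faithful. So are their products, by changing one factor at a time.

**Definition.** A *frame* on a nonempty regular language $E$ is a translation $\theta$ from $E$ into the envelope $G$ of a product of atoms $H$, such that:

(F1) $G\subset\operatorname{cl}\theta(E)$;

(F2) $\theta(E)\supset\psi(H')$ for some $\psi$ that is faithful from a product of atoms $H'$ to $H$;

(F3) $t\circ\theta$ is tame for every good syllable $t$.

A translation is *framed* if its domain can be partitioned into finitely many regular *pieces*, on each of which it is a word map of a frame.

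Frames on $E$ and $E'$ give a frame on $E\#E'$, by (1) and the preceding remark. From (F2), Lemma 3(ii) and (F3) we obtain:

$(*)$ If a tight word $W$ is almost positive on $\theta(E)$, then all its syllables are good, and $W\circ\theta$ is tame.

The main step is to show that frames survive iteration, even when neighboring blocks interact. Let $x:E\to F^d$ be a translation, and let $\gamma(v,v')\in F^m$ be a fixed word map of $x(v)$ and $x(v')$. For $w_1,\dots,w_l\in E$ put

$$\Gamma(w_1,\dots,w_l)=\gamma(w_1,w_2)\,\gamma(w_2,w_3)\cdots\gamma(w_{l-1},w_l).$$

**LEMMA 9:** If $x$ is framed, so is the translation

$$w=w_1\#\cdots\#w_l\ \longmapsto\ (x(w_1),\,x(w_l),\,\Gamma(w)),\qquad l\ge4 .$$

*Proof:* Let the pieces of $E$ be $E_\tau$, with frames $\theta_\tau$ and products of atoms $H_\tau$. We call $\tau$ the *type* of a block. A new piece is specified by the types $\alpha,\alpha',\beta',\beta$ of $w_1,w_2,w_{l-1},w_l$. Fix these types, and fix blocks $o\in E$, $o'\in E_{\alpha'}$ and $o''\in E_{\beta'}$.

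*Construction.* The elements $\Gamma(o,v_1,\dots,v_k,o)$, $k\ge0$, form a semigroup $H_0$. Let $H_*=\varphi(H_0)$ be the atom of Lemma 1. Number the coordinates so that its free coordinates are the first $r$ coordinates of $F^m$. Put

$$h(w)=\Gamma(w_1,o',o)^{-1}\;\Gamma(w)\;\Gamma(o,o'',w_l)^{-1}.$$

This equals $\Gamma(o,w_1,o',o)^{-1}\,\Gamma(o,w,o)\,\Gamma(o,o'',w_l,o)^{-1}$, so it lies in $\langle H_0\rangle$.

For $i\le r$ and types $\tau,\tau'$, regard $\gamma_i(v,v')$ as a word in the syllables of the two blocks. Write

$$\gamma_i(v,v')=A^i_{\tau\tau'}(v)\;\rho^i_{\tau\tau'}(v,v')\;B^i_{\tau\tau'}(v'),$$

as an identity on the product of the boxes, with $\rho$ having as few syllables as possible. Syllables within a cluster commute, so minimality gives:

(2) $\rho$ is tight, its first cluster has no syllable of $v$, and its last cluster has no syllable of $v'$.

The frame $\theta(w)$, over $H_\alpha\times H_\beta\times H_*$, consists of $\theta_\alpha(w_1)$, of $\theta_\beta(w_l)$, of the cyclic coordinates of $\varphi(h(w))$, and of the free coordinates

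$$z_i(w)=A^i_{\alpha\alpha'}(w_1)^{-1}\;\Gamma_i(w)\;B^i_{\beta'\beta}(w_l)^{-1}.$$

It is a translation into the envelope. From it, word maps recover $x(w_1)$ and $x(w_l)$, then $\varphi(h(w))$, then $h(w)$, and finally $\Gamma(w)$.

*Verification of (F1).* Consider the inputs $w=(v_1,v_2,o,\dots,o,v_3,v_4)$, where $v_1,\dots,v_4$ have types $\alpha,\alpha',\beta',\beta$. The middle part contributes an arbitrary $h_0\in H_0$, and

$$h(w)=\kappa(v_1,v_2)\;h_0\;\kappa'(v_3,v_4),\tag{3}$$

where

$$\kappa=\Gamma(v_1,o',o)^{-1}\Gamma(v_1,v_2,o),\qquad \kappa'=\Gamma(o,v_3,v_4)\,\Gamma(o,o'',v_4)^{-1}.$$

Both $\kappa$ and $\kappa'$ lie in $\langle H_0\rangle$. With $v_1,\dots,v_4$ fixed, the $H_*$-part of $\theta(w)$ therefore ranges over a two-sided translate of $H_*$ inside its envelope. Lemma 6, the inclusions (1), and (F1) for $\theta_\alpha$ and $\theta_\beta$ give (F1).

*Verification of (F2).* On the same inputs, $\theta(w)$ is a word map $\psi$ of the frames of $v_1,\dots,v_4$ and of $\varphi(h_0)$. By (F2) for the four blocks, it suffices to show that $\psi$ is faithful from $H_\alpha\times H_{\alpha'}\times H_{\beta'}\times H_\beta\times H_*$ to $H_\alpha\times H_\beta\times H_*$. Call the syllables of $v_2$ and $v_3$ *new*.

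A cyclic coordinate of $\varphi(\kappa)$ commutes with its base, and equals $1$ when $v_2=o'$. By (F1), these identities persist on the atoms. By Lemma 3(iii) and (i), this coordinate is a product of new power syllables with that base and a constant power of the base. The same holds for $\kappa'$. By (3), the substitution $\psi$ therefore only adds such factors beside each power syllable of $H_*$.

On the free coordinates of $H_*$ the substitution is $z_i\mapsto P_iz_iP_i'$, where

$$P_i=\rho^i_{\alpha\alpha'}(v_1,v_2)\,C_i(v_2),\qquad P'_i=C_i'(v_3)\,\rho^i_{\beta'\beta}(v_3,v_4)$$

for certain tight words $C_i,C_i'$. By (2), $P_i$ and $P_i'$ are tight. Moreover the first cluster of $P_i$ and the last cluster of $P_i'$ contain only new syllables.

Let $W$ be tight over $H_\alpha\times H_\beta\times H_*\times H''$. The free syllables of $H_*$ divide $W$ into segments. Under substitution a segment $Y$ receives the added factors, and is flanked by words $P_i^{\pm1}$ or $(P_i')^{\pm1}$ whose clusters facing $Y$ contain only new syllables.

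If $Y$ has a syllable, every pinch in the enlarged segment consists of two new power syllables, in a cluster that also contains a syllable of $Y$. Removing these pinches destroys no cluster and no syllable of $Y$.

If $Y$ is a constant $c$, tighten the enlarged segment in any way. When it stands between mutually inverse free syllables it is a conjugate of $c$, and $c\ne1$. So those syllables do not form a pinch.

We obtain a tight form of $W\circ(\psi\times\mathrm{id})$ containing every syllable of $W$. If it is almost positive, these syllables are good by Lemma 3(ii), and then $W$ is almost positive. Thus $\psi$ is faithful.

*Verification of (F3).* Only the syllables of $H_*$ need attention. Since $\gamma$ is a word map, each homomorphism $\chi:F^m\to\mathbb Z$ satisfies

$$\chi(\gamma(v,v'))=\chi_1(v)+\chi_2(v')$$

for some functions $\chi_1,\chi_2$ on $E$. If $\chi$ is bounded below on $H_0$, the sequences $(o,v,\dots,v,o)$ show that

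$$\chi_1(v)+\chi_2(v)\ge0\qquad(v\in E).\tag{4}$$

Let $u^\lambda$ be a good power syllable. Taking powers in $H_*$ shows that $u\in\Phi^*$ and that $\lambda\ge0$ on $H_*$. By Lemma 1, the exponent sum $|u|\,\lambda(\varphi(h))$ is the restriction of a homomorphism $\chi$ as above. Now

$$\chi(h(w))=\sum_{1<j<l}(\chi_1+\chi_2)(w_j)-\text{constant},$$

which is bounded below by (4). Lemma 8(ii) applies.

Let $z_i$ be good, so that $\Gamma_i(o,\dots,o)$ is almost positive. (For $z_i^{-1}$, invert the products and reverse the order of the blocks.) Suppressing types and the index $i$, write $\rho_j=\rho(w_j,w_{j+1})$, and let $D_j$ be a tight form of $B(w_j)A(w_j)$. Then

$$z_i(w)=\rho_1D_2\rho_2\cdots D_{l-1}\rho_{l-1}.\tag{5}$$

For $j<k$ put $R=\rho_jD_{j+1}\cdots\rho_{k-1}$. We have

$$\Gamma_i(o,w_j,\dots,w_k,o)=D'(w_j)\,R\,D''(w_k),\tag{6}$$

where $D'$ and $D''$ are tight forms of $\gamma_i(o,w_j)A(w_j)$ and $B(w_k)\gamma_i(w_k,o)$.

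Take $k=j+2$, with any three types. By (2), the right side of (6) is tight over the product of the three frames. By $(*)$, all its syllables are good. Hence each of the finitely many functions $\rho,D,D',D''$ is tame.

Let $Z(w)$ be the concatenation of the reduced words of the factors in (5). This is a regular function. We check the hypothesis of Lemma 7.

Let $\sigma:F\to\mathbb Z$ be the exponent sum, and let $\chi$ be $\sigma$ applied to coordinate $i$. On each $E_\tau\times E_{\tau'}$, the quantity

$$\sigma(\rho(v,v'))=[\chi_1(v)-\sigma(A(v))]+[\chi_2(v')-\sigma(B(v'))]$$

is bounded below. So each bracket is bounded below. The number $\sigma(R)$ is a sum of two such brackets and of terms (4), so it is bounded below uniformly.

A factor of $Z(w)$ consists of at most one product $R$ and boundedly many factors of tame words. Its exponent sum is therefore at least $-K'$, for a constant $K'$. The same bound holds for every factor of the reduced word of $R$, since such a factor is equal in $F$ to a factor of $Z(w)$.

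Let $K$ bound the number of negative letters in $D'$, in $D''$, and in the left side of (6). By (6), the reduced word of $R$ has three parts. The middle part has at most $K$ negative letters. Each outer part has at most $K$ positive letters, and hence at most $K+K'$ negative ones.

So the products $R$, and with them all factors of $Z(w)$, are uniformly almost positive. By Lemma 7, $z_i(w)$ is tame. ∎

**THEOREM 1:** For every translation $f:L\to F^d$ there are a regular language $T$ and a morphism $\pi$ mapping $T$ onto $L$ such that $f\circ\pi$ is framed.

*Remark:* By the cross-section theorem [4], $\pi$ has a right inverse $L\to T$ that is a rational function. Machines constructed on the pieces of $T$ therefore give machines on $L$.

*Proof:* Run the machines for the coordinates of $f$ in parallel on one complete automaton. From each state, a word $w$ leads to another state and induces a register assignment. Let $\mu(w)$ record all these states and assignments, with the output letters erased. Then $\mu$ is a morphism to a finite monoid.

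Let $x(w)$ list the values in $F$ of the erased segments, including the empty ones. On each class of $\mu$, this is a translation, and $f(w)$ is a word map of $x(w)$ wherever it is defined. Also $x(vw)$ is a word map of $x(v)$ and $x(w)$, depending only on $\mu(v)$ and $\mu(w)$.

Suppose that $v,w_1,\dots,w_l$ all have the same idempotent image under $\mu$. From any starting state, $v$ leads to a state $q$ that is fixed by every $w_j$. At $q$, the partial map sending each register to the register that receives it is idempotent.

There are therefore two kinds of registers at $q$. One kind is reset by each block to a word depending on that block alone. The other kind keeps its contents, and is extended on both sides by output letters and by registers of the first kind. For $j\ge2$, the extensions made by $w_j$ are thus fixed word maps of $x(w_{j-1})$ and $x(w_j)$.

Let $\gamma$ list the right extensions and the inverses of the left extensions, for all such $q$. Then

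(7) $x(vw_1\cdots w_l)$ is a fixed word map of $x(v)$, $x(w_1)$, $x(w_l)$ and $\Gamma(w_1,\dots,w_l)$.

Let $T_0$ consist of the input letters and the empty word. Let $T_{k+1}$ consist of the nonempty sequences of words of $T_k$, separated by a new symbol, that either have at most two terms or have all their terms mapped to one idempotent. These languages are regular. Let $\pi$ erase the separators. By Simon's factorization forest theorem [12], $\pi(T_k)$ contains every input word when $k$ is large enough.

We show by induction that $x\circ\pi$ is framed on each $\mu$-class of $T_k$. On $T_0$, use singleton pieces and the empty product of atoms. Sequences of at most four terms are handled by products of frames. Longer sequences are handled by (7), Lemma 9, and one further product. Finally take $T=T_k\cap\pi^{-1}(L)$. ∎

## 4. THE IMPLICIT FUNCTION PROBLEM

We are given a translation $f$ and a system $S$. A solution of $S(f(w),y)$ may exist for each sentence separately, with nothing relating the solutions for different sentences. The problem is to produce them all by one machine.

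**THEOREM 2:** Let $f:L\to F^d$ be a translation, and let $S(x,y)$ be a finite system of equations with constants in $F$. The following are equivalent.

(i) For every $w\in L$, the system $S(f(w),y)$ has a solution in $F$.

(ii) There is a translation $g$ on $L$ such that $S(f(w),g(w))$ holds for every $w\in L$.

It is decidable whether these conditions hold. If they do, $g$ can be constructed.

*Remark:* With $S$ the equation $x_1y=yx_2$, the theorem decides whether two two-way transducers have conjugate outputs on every input. It also supplies a two-way transducer for a conjugator in $F$.

*Proof:* Clearly (ii) implies (i). Assume (i). By Theorem 1 and its remark, we may work on one piece $E$, where $f=P\circ\theta$ for a frame $\theta$ and a word map $P$. Write

$$\theta(w)=\big(z(w),\,u_1^{n_1(w)},\dots,u_s^{n_s(w)}\big),$$

and write the envelope as $F^r\times\Lambda$, regarding $\Lambda$ as a subgroup of $\mathbb Z^s$.

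The set of points at which $S(P(\cdot),y)$ is solvable is Diophantine and contains $\theta(E)$. By (F1), it contains $F^r\times\Lambda$. For each $n\in\Lambda$, Lemma 5 with $K=F^r$ now shows that

$$S\big(P(\zeta,u_1^{n_1},\dots,u_s^{n_s}),\,y\big)$$

is solvable in the free group on $\Phi\cup\{\zeta_1,\dots,\zeta_r\}$. Apply Lemma 4 over this group, with the $\zeta_i$ as constants, to obtain $B$ and $Q$.

By condition (c), the finitely many linear forms in the definition of genericity are nonzero on $\Lambda$. So each coset of $Q\Lambda$ in $\Lambda$ contains a generic point $n^0$. Lemma 4 supplies a word map $Y$ for this point. On the inputs with $n(w)\equiv n^0\pmod Q$, substitute $z(w)$ for $\zeta$ and put

$$g(w)=Y\Big(z(w);\ u_1^{(n_1(w)-n_1^0)/Q},\dots,u_s^{(n_s(w)-n_s^0)/Q}\Big).$$

This solves the system. By Lemma 8(i), these finitely many cases are regular and $g$ is a translation on each. They cover $E$, so (ii) follows.

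For the decision procedure, recall that one can test whether a translation is identically $1$; see [10]. In the present case, embed $F$ in $SL_2(\mathbb Z)$, and let $M_j$ be the matrix held by register $j$. Since no register is copied, each arc acts linearly on $\bigotimes_j(1,M_j)$. The question becomes a zero test for weighted automata over $\mathbb Q$.

Now run two searches in parallel. One enumerates machines $g$ with domain $L$ and tests (ii). The other enumerates sentences and looks for a failure of (i), using Makanin's algorithm [8]. Exactly one search succeeds. ∎

## 5. THE POSITIVE SOLUTION

The machine of Theorem 2 may print inverse letters. We now show that these are unnecessary whenever they all cancel.

**THEOREM 3:** If a translation $f:L\to F$ is almost positive, then its reduced word is a regular function. In particular, if $f(L)\subset\Phi^*$, then $f$ is computed by a register machine that prints only letters of $\Phi$. It is decidable whether $f(L)\subset\Phi^*$, and in that case such a machine can be constructed.

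*Remark:* An observer who has matched a string-valued translation by a register machine over the free group has therefore lost nothing by leaving $\Phi^*$. The machine can always be converted to one over $\Phi^*$, provided the states and registers may be changed.

*Proof:* By Theorem 1 and its remark, we may assume that $f=W\circ\theta$, where $\theta$ is a frame and $W$ is tight. Then $f$ is tame by $(*)$.

For the decision procedure, search in parallel for a sentence with $f(w)\notin\Phi^*$ and for an inverse-free machine equivalent to $f$. Equivalence is tested as in Section 4. ∎

**COROLLARY:** Let $f:L\to(\Phi^*)^d$ be a tuple of regular functions. Suppose that for every $w\in L$ the system $S(f(w),y)$ is solvable in $F$, and that all its solutions in $F$ consist of words of $\Phi^*$. Then it is solved by regular functions into $\Phi^*$.

*Proof:* Apply Theorem 3 to each coordinate of the solution given by Theorem 2. ∎

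For example, if $f_1(w)$ is always a prefix of $f_2(w)$, then the remaining suffix is a regular function of $w$. If $k\ge1$ is fixed and $f_1(w)$ is always a $k$-th power, then its $k$-th root is a regular function of $w$.

Two examples show the limits of these results.

First, the mere existence of a positive solution is not enough in the corollary. On the input $p^iq^j$, let $f_1=a^iba^j$ and $f_2=a^jba^i$, and consider

$$y_1y_2=f_1,\qquad y_2y_1=f_2 .$$

There is always a solution in $\Phi^*$. For $i\ne j$ it is unique, and $y_1$ contains $b$ exactly when $i<j$. No regular language separates the inputs with $i<j$ from those with $i>j$. So no regular functions into $\Phi^*$ solve the system. In $F$ it is solved by the translation $y_1=a^{i-j}$, $y_2=a^jba^j$.

Second, Theorem 3 fails if registers may be copied. A copying machine can send $p^iq^j$ to

$$a^{i^2}a^{j^2}a^{-2ij}=a^{(i-j)^2}\in\Phi^* .$$

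This value is empty exactly when $i=j$. For an inverse-free machine, even one that copies, the inputs with empty output form a regular language.
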